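\documentclass[12pt]{article}
\usepackage{enumerate}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bQ}{\bar{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\medskip\noindent\textbf{Proof}\ }
\newcommand{\step}[1]{\medskip\noindent\emph{#1}\ }
\newcommand{\qed}{\hfill\rule{6pt}{6pt}\bigskip}

\title{Pessimistic coalitions in cooperative oligopoly games:
sharp bounds beyond concave demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study the cooperative Cournot game of Lekeas and Stamatopoulos. There are $n$ identical firms with constant marginal cost, and a deviating coalition chooses its output under a probabilistic belief about the number of rival coalitions. Worths are computed at pure equilibria with price above cost. Under concave inverse demand it is known that a more pessimistic belief, in the sense of first-order dominance, never raises a coalition's worth. We determine how badly this can fail without concavity. If the $b$-th power of the price-cost margin is concave, for a fixed $0<b<1$, the largest factor by which pessimism can raise a worth is asymptotic to $\frac{1-b}{b}\frac{\log n}{\log\log n}$. If the margin is only log-concave, it is asymptotic to $n/8$. The same factors govern the core. We construct markets, with smooth demand that depends on $n$ and with unique equilibria, where the core is non-empty but, after a pessimistic shift of beliefs, every allocation leaves some coalition short of its worth by asymptotically this factor. For the demands $Q=1-p^b$ with zero cost, pessimism always preserves core allocations if and only if $b\geq1$.
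\end{abstract}

{\small
\noindent\emph{Keywords}: Cournot market; core; coalitional beliefs; stochastic dominance; generalized concavity

\medskip\noindent\emph{JEL Classification}: C71, D43, L13}

\section{Introduction}
An industry-wide cartel survives only if no group of its members expects to do better alone. What such a group would earn depends on whether the firms it leaves behind stay together or break up. The stability of the cartel, as measured by the core, is therefore a matter of beliefs. Since a Cournot firm earns less when it has more rivals, it is natural to expect that the fear of a fragmented market helps to hold the cartel together.

The classical beliefs are deterministic. The outsiders either remain united, as in the $\delta$ scenario of Hart \& Kurz (1983), or split into singletons, as in the $\gamma$-core of Chander \& Tulkens (1997). Lekeas \& Stamatopoulos (2014) let the deviant coalition choose one quantity against a probability distribution over the outsiders' partitions. Their Proposition 2 confirms the above expectation when inverse demand is concave: if the number of outside coalitions rises in the sense of first-order stochastic dominance, then worths fall and the core expands. Their non-emptiness results, however, concern the demands $Q=1-p^b$ of Anderson \& Engers (1992), and the convex members of this family are not covered by that proposition.

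Later work has concentrated on non-emptiness. Stamatopoulos (2018) gives conditions on probabilistic beliefs in aggregative games. Lekeas \& Stamatopoulos (2026) treat symmetric partition function games, where a worth is an average of fixed payoffs and is thus linear in the belief. In the 2014 model the belief also moves the equilibrium quantities. To our knowledge, the concave case is the only one in which the effect of first-order dominance on this game has been determined.

In this paper we ask how far the dominance result extends, exactly or approximately. We grade markets by a number $b\geq0$ such that the $b$-th power of the price-cost margin is concave, with $b=0$ standing for log-concavity. Conditions of this kind are standard in Cournot theory (Amir 1996, Anderson \& Renault 2003, Ewerhart 2014). Firms are identical, marginal cost is constant, and we consider pure equilibria with price above cost. Let $R_b(m)$ be the supremum of the factors by which a more pessimistic belief can multiply the worth of a coalition that faces $m$ outsiders. For fixed $b$ and $m\to\infty$,
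$$
R_b(m)=\begin{cases}
1 & \text{if } b\geq 1,\\[1mm]
\displaystyle\Big(\frac{1-b}{b}+o(1)\Big)\frac{\log m}{\log\log m} & \text{if } 0<b<1,\\[3mm]
\displaystyle\Big(\frac18+o(1)\Big)m & \text{if } b=0.
\end{cases}
$$
The first line is the result of Lekeas \& Stamatopoulos (2014). We prove the other two. Hence for no $b<1$, however close to $1$, does their conclusion survive even up to a constant factor. The markets that give the lower bounds depend on $m$. They have smooth demand and a unique equilibrium under each of the two beliefs. The upper bounds hold for any choice among equilibria.

We then turn to the core. Pessimism can turn a non-empty core into an empty one, and the above rates are also the sharp rates for the resulting shortfall. Core inclusion fails for every convex member of the family $Q=1-p^b$. In that family it is restored if first-order dominance is strengthened to reversed hazard rate dominance.

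The mechanism is strategic. Bad news can make the coalition produce more, and its rivals then retreat. That a favorable shock can hurt a Cournot firm through the reactions of its rivals goes back to Bulow, Geanakoplos \& Klemperer (1985). Harks \& von Falkenhausen (2013) bound the worst case of that multimarket paradox, and we ask the same type of question about beliefs. That uncertainty combined with a non-negative price can make expected demand convex, and equilibria multiple, was observed by Lagerl\"of (2007).

Section 2 describes the model. Section 3 computes $R_b(m)$ and section 4 deals with the core. Section 5 concludes. A smoothing lemma is proved in the Appendix.

\section{The model}
The firms in $N=\{1,\dots,n\}$ sell a homogeneous good and have the same constant marginal cost $c\geq0$. Inverse demand is $p(Q)$, with $p(0)>c$. The \emph{margin} is $P(Q)=\max\{p(Q)-c,0\}$, and $\bQ$ is the smallest quantity at which it vanishes. On $[0,\bQ)$ we write
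$$\sigma(Q)=-P'(Q),\qquad h(Q)=P(Q)/\sigma(Q).$$

\step{Assumptions}

\step{A1.} $p$ is continuous, positive on a bounded interval $[0,Q_0)$ and zero beyond it.

\step{A2.} On $[0,Q_0)$, $p$ is twice continuously differentiable and $p'<0$.

\step{A3($b$).} $h'\leq -b$ on $[0,\bQ)$, where $b\geq0$.

\medskip\noindent We call a market that satisfies these assumptions a \emph{$b$-market}. Note that
\begin{equation}\label{second}
P''=P\,(1+h')/h^2.
\end{equation}
Hence A3($b$) says that on $[0,\bQ)$ the function $P^b$ is concave if $b>0$, and $\log P$ is concave if $b=0$. For $b>0$ we put $a=1/b$. Since $P(\bQ)=0$, the non-increasing function $h$ tends to $0$ at $\bQ$. So
\begin{equation}\label{room}
h(Q)\geq b(\bQ-Q).
\end{equation}

Consider a coalition $S$ with $s<n$ members and $m=n-s$ outsiders. In \emph{scenario $j$} the outsiders form $j$ coalitions. A \emph{belief} is a probability distribution $f$ on $\{1,\dots,m\}$. As in Lekeas \& Stamatopoulos (2014), $S$ chooses a single quantity $q$ to maximize its expected profit, while the outside coalitions choose theirs knowing the scenario. All choices are simultaneous. An \emph{equilibrium} is a pure-strategy equilibrium of this game in which price exceeds cost in every scenario.\footnote{The last requirement is automatic if $c>0$. If $c=0$ it discards the profiles in which the market is flooded and the price is zero. These play no role in Lekeas \& Stamatopoulos (2014) either.}

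The profit of an outside coalition is log-concave in its own output. So, at a positive margin, it plays a best reply if and only if it produces $h(Q)$, where $Q$ is total output. Given $q\in[0,\bQ)$, total output in scenario $j$ is therefore the unique solution $Q_j(q)$ of
$$Q=q+jh(Q),$$
and each outside coalition produces $y_j(q)=h(Q_j(q))$. The quantity $Q_j(q)$ increases in $q$ and in $j$, while $y_j(q)$ is non-increasing in both. We identify an equilibrium with the quantity of $S$. Then $q$ is an equilibrium if and only if $x=q$ maximizes
\begin{equation}\label{U}
U(x)=x\sum_j f(j)P\big(Q_j(q)+x-q\big),\qquad x\geq0.
\end{equation}
The \emph{worth} of $S$ at this equilibrium is $v_f=U(q)$. The derivative $U'(q)$ equals
\begin{equation}\label{phi}
\phi_f(q)=\sum_j f(j)P(Q_j(q))\Big(1-\frac{q}{y_j(q)}\Big).
\end{equation}
We have $\phi_f(q)>0$ if $q<y_m(q)$, and $\phi_f(q)<0$ if $q>y_1(q)$. So every equilibrium is a positive root of $\phi_f$, and every root satisfies
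\begin{equation}\label{between}
y_m(q)\leq q\leq y_1(q).
\end{equation}
The function $U$ need not be quasi-concave. Whenever we exhibit an equilibrium we therefore check global optimality.

A belief $z$ \emph{dominates} a belief $w$ if $\sum_{j\leq k}z(j)\leq\sum_{j\leq k}w(j)$ for all $k$. Thus $z$ is the more pessimistic of the two.

\subsection{An example}
Let $c=0$ and $Q=1-p^b$, so that $P(Q)=(1-Q)^a$ and $h(Q)=b(1-Q)$. Put
$$\psi_j=\frac{1}{1+bj},\qquad F=\sum_jf(j)\psi_j^a,\qquad G=\sum_jf(j)\psi_j^{a-1}.$$
Then $1-Q_j(q)=(1-q)\psi_j$ and $\phi_f(q)=(1-q)^{a-1}\big((1-q)F-aqG\big)$. The only root, and the profit at that root, are
\begin{equation}\label{AE}
q=\frac{F}{F+aG},\qquad V(F,G)=Fq(1-q)^a,
\end{equation}
as computed by Lekeas \& Stamatopoulos (2014).

Let $f^{k,t}$ give probability $1-t$ to scenario $1$ and probability $t$ to scenario $k$. For fixed $k$ and small $t$ the root is an equilibrium. Indeed, at $t=0$ the function $U$ has a unique maximizer, at which $U''<0$. As $t\to0$ the functions $U$ converge uniformly, and in the $C^2$ sense near that maximizer.

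Now take $b=1/2$. Then $V=4F^2G^2/(F+2G)^3$, and $(F,G)=(4/9,2/3)$ at $t=0$. The worth under $f^{k,t}$ is
$$\frac1{16}+\frac{t}{256}\big(45\psi_k^2-6\psi_k-16\big)+O(t^2).$$
The quadratic is smallest at $\psi_k=1/15$, that is, at $k=28$. So a sufficiently small risk of facing $29$ rivals leaves $S$ better off than the same risk of facing $28$.

\subsection{The game $(N,v_f)$}
A \emph{belief system} specifies a belief for each size $s<n$. One system dominates another if it does so size by size. When each of its beliefs admits an equilibrium, a belief system $f$ and a choice of equilibria define a game $(N,v_f)$. The worth $v(N)$ of the grand coalition is the monopoly profit. An allocation is a vector $x$ with $x(N)=v(N)$, where $x(S)=\sum_{i\in S}x_i$. The core $\C_f$ consists of the allocations with $x(S)\geq v_f(S)$ for all $S$.

The $\gamma$-belief gives probability one to scenario $n-s$. Under it the unique equilibrium is the Cournot equilibrium with $n-s+1$ firms. Hence the $\gamma$-worth satisfies
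\begin{equation}\label{gamma}
v_\gamma(S)\leq\frac{v(N)}{n-s+1}\leq\frac{s}{n}\,v(N).
\end{equation}

Finally, $R_b(m)$ is the supremum of $v_z/v_w$ over all $b$-markets, all beliefs $w,z$ on $\{1,\dots,m\}$ such that $z$ dominates $w$, and all equilibria $q_w,q_z$ under these beliefs. It is at least $1$ and non-decreasing in $m$.

\section{Results}
Throughout this section $z$ dominates $w$. The first lemma isolates the last step in the proof of Proposition 2 of Lekeas \& Stamatopoulos (2014).

\head{Lemma 1} \emph{In any $0$-market, if $q_w\geq q_z$ then $v_w\geq v_z$.}

\pf Under $w$ the coalition could produce $q_z$, and $y_j(q_w)\leq y_j(q_z)$. So
$$v_w\geq q_z\sum_jw(j)P\big(q_z+jy_j(q_w)\big)\geq q_z\sum_jw(j)P(Q_j(q_z))\geq v_z,$$
where the last inequality holds because $P(Q_j(q_z))$ decreases in $j$.\qed

\noindent If $b\geq1$ then $P$ is concave on $[0,\bQ)$. The terms $P(Q_j(q))+qP'(Q_j(q))$ of $\phi_f(q)$ then decrease strictly in $j$ and in $q$. Hence $\phi_w(q_z)\geq0$ and $q_w\geq q_z$, which gives the known result $R_b(m)=1$.\footnote{Lekeas \& Stamatopoulos (2014) also assume $p'(Q)+q_ip''(Q)<0$. If this is imposed for all $q_i\leq Q$, the argument just given works without concavity. That reading, however, excludes the demands $Q=1-p^b$ with $b<1$ which they study. Every $b$-market with $b>0$ satisfies the inequality at the Cournot quantity $q_i=h(Q)$, since $P'+hP''=-h'P'$.}

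The next lemma prepares both upper bounds.

\head{Lemma 2} \emph{In a $0$-market, suppose $q_w<q_z$, and choose units of output and money so that $q_z=v_z=1$. There are random scenarios $J\leq J'$ with distributions $w$ and $z$ such that $X=Q_J(q_w)$, $Z=Q_{J'}(1)$ and $M=\E P(X)$ satisfy:}
\begin{enumerate}[(i)]
\item \emph{$X\leq Z$, $\ \E P(Z)=\E\sigma(Z)=1$ and $M\geq1$;}
\item \emph{$\E\sigma(X)=M/q_w$ and $v_z/v_w=1/(q_wM)=\E\sigma(X)/M^2$;}
\item \emph{$h(2)\geq1$ and $h(Z)\geq1/m$;}
\item \emph{$\E[P(Z-\delta)-P(Z)]\leq\delta/(1-\delta)$ for $0<\delta<1$.}
\end{enumerate}

\pf A change of units does not affect A3($b$). Dominance gives $J\leq J'$ by the quantile coupling, and hence $X\leq Z$. The rest of (i) and (ii) follows from $\phi_z(1)=\phi_w(q_w)=0$ and the definition of worth. By (\ref{between}) we have $y_1(1)\geq1$, so $Z\geq Q_1(1)\geq2$. Thus $h(2)\geq y_1(1)\geq1$ and $h(Z)=(Z-1)/J'\geq1/m$. Finally, producing $1-\delta$ is not a profitable deviation under $z$. That is, $(1-\delta)\E P(Z-\delta)\leq1$, which is (iv).\qed

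\noindent For the lower bounds we first allow kinks in demand and then remove them. A \emph{kinked $b$-market} has $c=0$ and is given by a function
$$h(Q)=\ell(Q)-\sum_i d_i\,\mathbf{1}\{Q>\theta_i\},\qquad 0\leq Q\leq\bQ.$$
Here $\ell$ is infinitely differentiable with $\ell'\leq-b$, the kinks $1=\theta_1<\theta_2<\dots$ are finitely many and lie below $\bQ$, and $d_i>0$. We require $h>0$ on $[0,\bQ)$, $h(\bQ)=0$, $h(1-)>1$ and $h(1+)<1/2$. The price is $P(Q)=\exp\big(-\int_1^Qdu/h(u)\big)$ on $[0,\bQ)$ and zero beyond. It is continuous, because $h$ is Lipschitz near $\bQ$. The monopoly output and the monopoly profit both equal $1$.

In such a market, let $Q_j(q)$ be the unique $Q$ with
\begin{equation}\label{pin}
h(Q+)\leq\frac{Q-q}{j}\leq h(Q-).
\end{equation}
It is continuous in $q$ and at least $1$. Put $y_j(q)=(Q_j(q)-q)/j$ and define $\phi_f$ by (\ref{phi}). We say that scenario $j$ is \emph{pinned} at the kink $\theta_i$ if both inequalities in (\ref{pin}) are strict for $Q=\theta_i$. Scenario $1$ is pinned at $1$ for all $q\in[0,1/2]$.

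Call a belief $f$ \emph{regular} if the following three conditions hold.
\begin{enumerate}
\item[(C1)] $\phi_f$ has exactly one root $q_f$ in $[0,1/2]$.
\item[(C2)] At $q_f$, every scenario in the support of $f$ is pinned.
\item[(C3)] $h(1+)\leq q_f$ and, with $Q_j=Q_j(q_f)$ and $M_f=\sum_jf(j)P(Q_j)$,
$$\sum_jf(j)\,\frac{P(Q_j-\delta)-P(Q_j)}{\delta}\leq\frac{M_f}{q_f}\qquad\text{for }0<\delta\leq q_f.$$
\end{enumerate}
Lemma A1 in the Appendix shows that the kinks can be smoothed so that any two given regular beliefs have unique equilibria. The worths can be made arbitrarily close to $q_fM_f$, and the monopoly profit arbitrarily close to $1$.

\subsection{The case $0<b<1$}

\head{Proposition 1} \emph{Fix $b\in(0,1)$. As $m\to\infty$,
$$R_b(m)=\Big(\frac{1-b}{b}+o(1)\Big)\frac{\log m}{\log\log m}.$$
The lower bound holds with $c=0$, with inverse demand that is infinitely differentiable where positive, and with a unique equilibrium under each belief.}

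\pf \emph{Upper bound.} By Lemma 1 we may assume $q_w<q_z$ and use Lemma 2. Fix $\rho>a$ and consider the compact interval
$$I=\{Q:\ 1/m\leq h(Q)\leq1/\rho\}.$$
Take $\theta\in I$ and put $\delta=ah(\theta)\leq a/\rho$. By (\ref{room}), $Z-\delta\leq\theta$. So $P(Z-\delta)-P(Z)$, which is never negative, is at least $(1-1/\rho)P(\theta)$ whenever $P(Z)\leq P(\theta)/\rho$. Lemma 2(iv) now gives
\begin{equation}\label{weak}
\sigma(\theta)\,\Pr\big(P(Z)\leq P(\theta)/\rho\big)\leq a_\rho:=\frac{a}{(1-1/\rho)(1-a/\rho)}.
\end{equation}

We estimate $\E\sigma(X)$. The event $h(X)>1/\rho$ contributes at most $\rho M$. The event $\sigma(X)\leq\rho\sigma(Z)$ contributes at most $\rho$. Let $D$ be the event that neither occurs. On $D$ both $X$ and $Z$ lie in $I$, and we let $\Theta$ be the largest maximizer of $\sigma$ on $I\cap[0,Z]$.\footnote{Grouping points by the preceding record of a function is the idea of F.~Riesz's rising sun lemma.} Then $\sigma(\Theta)\geq\sigma(X)>\rho\sigma(Z)$. Since $P^b$ is concave, $\sigma P^{b-1}$ is non-decreasing. Hence $(P(Z)/P(\Theta))^{1-b}\leq\sigma(Z)/\sigma(\Theta)$, and on $D$
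\begin{equation}\label{drop}
P(Z)\leq\rho^{-1/(1-b)}P(\Theta)\leq P(\Theta)/\rho.
\end{equation}

Let $\theta<\theta'$ be two values of $\Theta$ on $D$, arising from the values $\zeta$ and $\zeta'$ of $Z$. As $\Theta$ is a non-decreasing function of $Z$, we have $\zeta<\zeta'$ and so $\sigma(\theta')\geq\sigma(\theta)$. Moreover $\theta'>\zeta$, because $\theta$ is the largest maximizer on $I\cap[0,\zeta]$. By (\ref{drop}),
$$h(\theta')\leq P(\zeta)/\sigma(\theta)\leq\rho^{-1/(1-b)}h(\theta).$$
Since $1/m\leq h\leq1$ on $I$, the variable $\Theta$ takes at most $1+(1-b)\log m/\log\rho$ values on $D$. By (\ref{weak}) and (\ref{drop}), each of them contributes at most $a_\rho$ to $\E[\sigma(X)\mathbf{1}_D]$. As $M\geq1$, Lemma 2(ii) yields
$$\frac{v_z}{v_w}\leq2\rho+a_\rho\Big(1+\frac{(1-b)\log m}{\log\rho}\Big).$$
The choice $\rho=\log m/(\log\log m)^2$ gives the upper bound.

\step{Lower bound: the market.} Fix $\eta\in(0,1/4)$ and let $K$ be a large integer. Limits below are taken as $K\to\infty$. Put $L=\log K$ and define $r$ by $r^{a-1}=KL$. Let $g_1=K^{-2}$, $\theta_1=1$ and, for $i=1,\dots,K$,
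$$g_{i+1}=\frac{g_i}{Lr^a},\qquad\theta_{i+1}=\theta_i+ag_i\Big(1-\frac1r\Big).$$
Let $\bQ=\theta_{K+2}=\theta_{K+1}+ag_{K+1}$ and define
$$h(Q)=\begin{cases}L+b(1-Q)&\text{on }[0,1],\\ g_i-b(Q-\theta_i)&\text{on }(\theta_i,\theta_{i+1}],\quad i=1,\dots,K+1.\end{cases}$$
We call $(\theta_i,\theta_{i+1})$ \emph{step $i$}. For $i\leq K$ we have $h(\theta_{i+1}-)=g_i/r=KL^2g_{i+1}$. So this is a kinked $b$-market, and $\bQ\leq1+aK^{-2}$. Put
$$P_i=P(\theta_i)=r^{-a(i-1)},\qquad\sigma_i=P_i/g_i=K^2L^{i-1}.$$
On step $i$,
\begin{equation}\label{onstep}
P=P_i\,(h/g_i)^a,\qquad\sigma=\sigma_i\,(h/g_i)^{a-1},
\end{equation}
so $\sigma$ decreases along the step. On $[0,1)$ we have $\sigma\leq e^{1/L}/L\leq2/L$. Consequently
\begin{equation}\label{left}
\sigma\leq\sigma_i/L\quad\text{to the left of }\theta_i.
\end{equation}

\step{The beliefs.} Let $\tau=2a(1-\eta)$ and, for $i=1,\dots,K$,
$$t_i=\tau/\sigma_i,\qquad j_i=\lfloor(1-\eta)/g_i\rfloor,\qquad k_i=\lceil2r/g_i\rceil.$$
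Both beliefs give scenario $1$ the probability $t_0=1-\sum_{i\geq1}t_i$, which tends to $1$. Belief $w$ gives probability $t_i$ to $j_i$, and belief $z$ gives it to $k_i$. Since $k_i>j_i$, $z$ dominates $w$. Both $M_w$ and $M_z$ will lie in $[t_0,1]$.

\step{The belief $z$ is regular.} For $q\in[0,1/2]$ we have
$$g_{i+1}<\frac{g_i}{6r}\leq\frac{\theta_{i+1}-q}{k_i}<\frac{g_i}{r}.$$
So scenario $k_i$ is pinned at $\theta_{i+1}$, and
$$\phi_z(q)=t_0\Big(1-\frac{q}{1-q}\Big)+\sum_{i=1}^Kt_iP_{i+1}\Big(1-\frac{qk_i}{\theta_{i+1}-q}\Big).$$
This function is strictly decreasing, positive at $0$ and negative at $1/2$. Hence (C1) and (C2) hold. The sum has absolute value at most $\sum_it_iP_{i+1}k_i\leq3\tau Kr^{1-a}=3\tau/L$. Thus $q_z\to1/2$ and $M_z/q_z\to2$. In particular $g_1\leq q_z$.

For the inequality in (C3), fix $\delta\in(0,q_z]$. Scenario $1$ contributes at most $2/L$ to its left side. Scenario $k_i$ contributes $\Delta_i$, which is $t_i$ times the average of $\sigma$ over $[\theta_{i+1}-\delta,\theta_{i+1}]$. Let $l$ be the smallest index in $\{1,\dots,K\}$ with $\delta>ag_l/r$, and let $l=K+1$ if there is none. There are three cases for $i\leq K$.

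If $i<l$, the interval lies within step $i$ and $h\leq2g_i/r$ on it. By (\ref{onstep}), $\Delta_i\leq2^{a-1}\tau/(KL)$.

If $i=l$, the average of $\sigma$ over any final segment of step $l$ is at most its average over the whole step. The latter is at most
$$\frac{P_l}{\theta_{l+1}-\theta_l}=\frac{\sigma_l}{a(1-1/r)}.$$
By (\ref{left}), $\sigma$ is smaller than this number to the left of the step. So $\Delta_l\leq2(1-\eta)/(1-1/r)$.

If $i>l$, the integral of $\sigma$ over the part of the interval to the right of $\theta_{l+1}$ is at most $P_{l+1}=\sigma_lg_lr^{-a}\leq\sigma_l\delta$. On the remaining part $\sigma\leq\sigma_l$. So $\Delta_i\leq2\tau L^{l-i}$.

Summing, the left side is at most $2(1-\eta)+o(1)$, uniformly in $\delta$. This proves (C3) for large $K$.

\step{The belief $w$ is regular.} Let $q\in[0,1/2]$. From $1\leq Q_{j_i}(q)\leq\bQ$ we get
$$g_i/2\leq y_{j_i}(q)\leq2g_i.$$
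Since $h(\theta_i-)>2g_i$ and $h(\theta_{i+1}-)<g_i/2$, the point $Q_{j_i}(q)$ either equals $\theta_i$ or lies on step $i$ at a place where $h\geq g_i/2$. In both cases its price is at least $2^{-a}P_i$. Hence
$$\phi_w(q)\leq1-2^{-a-1}\tau Kq.$$
So every root in $[0,1/2]$ is $O(1/K)$, and $\phi_w<0$ on $[\eta/2,1/2]$. For $q\leq\eta/2$ we have $g_i<(\theta_i-q)/j_i\leq2g_i$. Then scenario $j_i$ is pinned at $\theta_i$, and
$$\phi_w(q)=t_0+\sum_{i=1}^Kt_iP_i-q\Big(\frac{t_0}{1-q}+\sum_{i=1}^K\frac{\tau g_ij_i}{\theta_i-q}\Big).$$
This function is positive at $0$ and strictly decreasing. Hence (C1) and (C2) hold, and
$$q_w=\frac{1+o(1)}{\tau(1-\eta)K}\geq g_1.$$
For each $j$ in the support of $w$, we have $\sigma\leq P(Q_j)/y_j$ to the left of $Q_j$. For $j=j_i$ this follows from (\ref{left}) and $P_i/y_{j_i}\geq\sigma_i/2$. For $j=1$ it follows from $2/L\leq1$. So the left side in (C3) is at most $\sum_jw(j)P(Q_j)/y_j$, which equals $M_w/q_w$.

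\step{The ratio.} By Lemma A1 there is a smooth $b$-market, with unique equilibria under $w$ and $z$, in which
\begin{equation}\label{values}
v(N)=1+o(1),\qquad v_z=\frac12+o(1),\qquad v_w=\frac{1+o(1)}{2a(1-\eta)^2K}.
\end{equation}
The largest scenario used is $k_K$. Since $a\log r=\log(KL)/(1-b)$, we have
$$\log k_K=(1+o(1))\frac{K\log K}{1-b}.$$
Take $K=\lfloor(1-\eta)(1-b)\log m/\log\log m\rfloor$. Then $k_K\leq m$ for large $m$, and
$$\frac{v_z}{v_w}=\big((1-\eta)^3+o(1)\big)\frac{1-b}{b}\,\frac{\log m}{\log\log m}.$$
As $\eta$ is arbitrary, the lower bound follows.\qed

\noindent The construction can be read as follows. Under $w$, the coalition fears $K$ unlikely scenarios in which the price is very sensitive to its own output, and so it produces little. Under $z$, these scenarios are so crowded that there is almost no revenue left to protect. The coalition then expands, and its single rival in the likely scenario gives way. Each unlikely scenario adds at most about $1/b$ to the ratio, since otherwise the coalition would cut its output under $z$ to restore the price there. Each also uses up a factor of about $K^{1/(1-b)}$ in the number of rivals. This accounts for both the rate and the constant.

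\subsection{The case $b=0$}
Under log-concavity, (\ref{room}) no longer restricts the market. The price can stay negligible over a range of outputs so long that no cut by the coalition restores it. This allows a much larger effect.

\head{Proposition 2} \emph{For $m\geq3$ we have $R_0(m)\leq\frac{(m+1)^2}{8(m-2)}$, and $R_0(m)=(\frac18+o(1))m$ as $m\to\infty$. The lower bound holds with $c=0$, with inverse demand that is infinitely differentiable where positive, and with a unique equilibrium under each belief.}

\pf \emph{Upper bound.} Again we may assume $q_w<q_z$ and use Lemma 2. If $X<2$ then $h(X)\geq1$. If $X\geq2$ then $h(X)=(X-q_w)/J\geq(2-q_w)/m$. In both cases $1/h(X)\leq m/(2-q_w)$. Using also $h(X)\geq h(Z)$,
$$\frac{M}{q_w}=\E\,\frac{P(Z)}{h(X)}+\E\,\frac{P(X)-P(Z)}{h(X)}\leq1+\frac{(M-1)m}{2-q_w}.$$
Put $u=1/q_w$ and multiply by $(2-q_w)/M$. This gives $2u-1\leq m-(m-2)/M$. Therefore
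$$\frac{v_z}{v_w}=\frac{u}{M}\leq\frac{u(m+1-2u)}{m-2}\leq\frac{(m+1)^2}{8(m-2)}.$$

\step{Lower bound.} Fix $\eta\in(0,1/6)$ and let $m$ be large. Put $g=(1+2\eta)/m$, $\theta_2=3/2+\eta$ and $\bQ=2$. Let $h=m$ on $[0,1]$, $h=g$ on $(1,\theta_2]$ and $h=g/2$ on $(\theta_2,7/4]$. Beyond $7/4$ let $h$ decrease smoothly, reaching $0$ first at $2$. This is a kinked $0$-market, with $\sigma\leq2/m$ on $[0,1)$ and $P(Q)=e^{-(Q-1)/g}$ on $[1,\theta_2]$.

Both beliefs give probability $\alpha=1/2-3\eta$ to scenario $1$. Belief $z$ gives the rest to scenario $m$. Belief $w$ gives probability $\eta$ to $j'=\lfloor m/4\rfloor$ and probability $1/2+2\eta$ to $j''=\lfloor(1-\eta)/g\rfloor$. Clearly $z$ dominates $w$.

Consider $z$. For $q\in[0,1/2]$ we have $Q_m(q)=\min\{q+1+2\eta,\theta_2\}$ and $y_m(q)\geq1/m$. So, uniformly in $q$,
$$\phi_z(q)=\alpha\Big(1-\frac{q}{1-q}\Big)+O\big(me^{-2\eta/g}\big).$$
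Hence $\phi_z>0$ on $[0,1/2-\eta]$. On $(1/2-\eta,1/2]$ both scenarios are pinned, so $\phi_z$ is strictly decreasing there, and $\phi_z(1/2)<0$. Thus (C1) and (C2) hold, $q_z\to1/2$ and $M_z\to\alpha$. For $\delta\leq1/2$ we have $\theta_2-\delta\geq1+\eta$. So the left side in (C3) is at most $2/m+e^{-\eta/g}/g$, which tends to $0$. As also $g\leq q_z$, the belief $z$ is regular.

Consider $w$. For $q\in[0,1/2]$ we have $(1-q)/j'\geq2/m>g$, so scenario $j'$ is pinned at $1$. Hence $\phi_w(q)\leq1-\eta j'q$, which is negative on $[\eta/2,1/2]$. On $[0,\eta/2]$ scenario $j''$ is pinned at $1$ too. There $\phi_w(q)=1-\mu q/(1-q)$, where $\mu$ is the mean of $w$. Thus (C1) and (C2) hold, $M_w=1$ and $q_w=1/(1+\mu)$. Moreover
$$\frac{\mu}{m}\to\beta:=\frac{\frac12+\frac74\eta-\frac32\eta^2}{1+2\eta},\qquad\frac12<\beta<\frac{1}{1+2\eta}.$$
The last inequality gives $g\leq q_w$ for large $m$. The left side in (C3) is at most $2/m$. So $w$ is regular.

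By Lemma A1 there is a smooth $0$-market, with unique equilibria under $w$ and $z$, in which
\begin{equation}\label{values0}
v(N)=1+o(1),\qquad v_z=\frac{\alpha}{2}+o(1),\qquad v_w=\frac{1+o(1)}{\beta m}.
\end{equation}
Since $\alpha\beta/2\to1/8$ as $\eta\to0$, the result follows.\qed

\section{Stochastic dominance and the core}
A larger worth matters for the cartel only if it leads to blocking. We now show that the whole of the factor $R_b$ can do so. Let
$$\lambda_0(n)=\frac n8,\qquad\lambda_b(n)=\frac{1-b}{b}\,\frac{\log n}{\log\log n}\quad\text{for }0<b<1.$$

\head{Proposition 3} \emph{Fix $b\in[0,1)$ and $\xi\in(0,1)$. The following hold for all sufficiently large $n$.}
\begin{enumerate}[(i)]
\item \emph{Take any $b$-market and any belief systems $w,z$ that admit equilibria, with $z$ dominating $w$. For any choice of equilibria, every $x\in\C_w$ satisfies}
$$x(S)\geq\frac{v_z(S)}{(1+\xi)\lambda_b(n)}\qquad\text{\emph{for all }}S.$$
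\item \emph{There are a $b$-market and belief systems $w,z$ with unique equilibria, with $z$ dominating $w$, such that the equal split belongs to $\C_w$ while every allocation $x$ satisfies}
$$x(S)\leq\frac{v_z(S)}{(1-\xi)\lambda_b(n)}\qquad\text{\emph{for some non-empty }}S.$$
\emph{In particular $\C_z=\emptyset$.}
\end{enumerate}

\pf For (i), note that $x(S)\geq v_w(S)\geq v_z(S)/R_b(n-1)$ and apply Propositions 1 and 2.

For (ii), we give the beliefs $w$ and $z$ of section 3 to the coalitions of one size $s$. All other coalitions hold the $\gamma$-belief in both systems, and by (\ref{gamma}) they do not block the equal split. In any allocation, the $s$ worst paid firms together receive at most $sv(N)/n$. So it suffices to arrange that
\begin{equation}\label{need}
v_w\leq\frac sn\,v(N)\leq\frac{v_z}{(1-\xi)\lambda_b(n)}.
\end{equation}

If $b>0$, use the market (\ref{values}) with $m=\lfloor n/2\rfloor$, and take $s=\lceil nv_w/v(N)\rceil$. Since $v_w\to0$ we have $n-s\geq m$, so the beliefs are feasible for this size. Since $nv_w\to\infty$ we have $sv(N)/n=(1+o(1))v_w$. As $\lambda_b(m)/\lambda_b(n)\to1$, (\ref{need}) holds for small $\eta$ and large $n$.

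If $b=0$, use the market (\ref{values0}) with $s=2$ and $m=n-2$. The first inequality in (\ref{need}) holds for large $n$ because $\beta>1/2$. The second holds for small $\eta$ and large $n$ because $nv_z/(2v(N))=(\alpha/4+o(1))n$.\qed

\noindent The demand functions in Proposition 3(ii) are built for the purpose. The failure of core inclusion itself needs no special construction.

\head{Proposition 4} \emph{Let $c=0$ and $Q=1-p^b$ with $b>0$. The inclusion $\C_w\subseteq\C_z$ holds for all $n$ and all belief systems $w,z$ that admit equilibria, with $z$ dominating $w$, if and only if $b\geq1$.}

\pf For $b\geq1$ the inclusion follows from $R_b=1$. Let $b<1$ and return to section 2.1. Since $F<G$, the root in (\ref{AE}) is below $1/(1+a)$, and there $q(1-q)^a$ has a positive derivative. So the partial derivative $V_G$ is negative. Up to a term independent of $k$, the derivative at $t=0$ of the worth under $f^{k,t}$ is
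$$V_F\,\psi_k^a+V_G\,\psi_k^{a-1},$$
with $V_F$ and $V_G$ evaluated at $t=0$. Since $a>1$, this expression is strictly decreasing in $\psi_k$ near $0$. Hence for every large $m$ and all small $t>0$, the beliefs $w=f^{m-1,t}$ and $z=f^{m,t}$ have unique equilibria and $v_z>v_w$.

Let $n=2m$. Give these beliefs to the coalitions of size $m$, and the $\gamma$-belief to all others. Let $\pi<v(N)/2$ be the profit of a Cournot duopolist. As $t\to0$ we have $v_w\to\pi$, so we may assume
$$\max\Big\{\frac{\pi}{2},\ \pi-\frac{v(N)}{2m}\Big\}\leq v_w\leq\frac{v(N)}{2}.$$
Fix a coalition $S$ of size $m$. Let $x$ pay $v_w/m$ to each member of $S$ and $(v(N)-v_w)/m$ to every other firm. Then $S$ blocks $x$ under $z$.

It remains to check that $x\in\C_w$. Coalitions of size $m$ receive at least $v_w$. A larger proper coalition receives at least $v_w+v(N)/(2m)\geq\pi$, and no $\gamma$-worth exceeds $\pi$. A smaller non-empty coalition receives at least $\pi/(2m)$. Its worth is the profit of one among more than $m$ Cournot firms. This is $o(1/m)$, because the Cournot price tends to $0$. So for large $m$ it does not block either.\qed

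\noindent A stronger notion of pessimism restores the inclusion in this family. Let $\bar w$ and $\bar z$ be the cumulative distributions of $w$ and $z$. We say that $z$ dominates $w$ in the \emph{reversed hazard rate order} if $\bar z(j)\bar w(k)\leq\bar z(k)\bar w(j)$ whenever $j\leq k$. Taking $k=m$ shows that this implies first-order dominance. The use of this order to preserve the sign of a first-order condition is due to Eeckhoudt \& Gollier (1995) and Athey (2002). We apply their idea to $\phi_f$.

\head{Proposition 5} \emph{In a $0$-market, let $z$ dominate $w$ in the reversed hazard rate order, and let $q_w,q_z$ be equilibria. If $q_w$ is the largest root of $\phi_w$, then $v_z\leq v_w$. The condition on $q_w$ always holds when $c=0$ and $Q=1-p^b$.}

\pf Write $\phi_f(q_z)=\sum_jf(j)u_j$, with the terms $u_j$ given by (\ref{phi}), and let $k$ be the largest index with $u_k\geq0$. Then $u_1\geq\dots\geq u_k\geq0$. Since $\phi_z(q_z)=0$, we have $\bar z(k)>0$. For $j\geq k$ put $\omega_j=\bar w(j)/\bar z(j)$, a non-increasing sequence.

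For $j\leq k$ we have $\bar w(j)\geq\omega_k\bar z(j)$. Summation by parts gives $\sum_{j\leq k}w(j)u_j\geq\omega_k\sum_{j\leq k}z(j)u_j$. For $j>k$ we have $u_j<0$ and
$$w(j)=\omega_j\bar z(j)-\omega_{j-1}\bar z(j-1)\leq\omega_jz(j)\leq\omega_kz(j).$$
Hence $\phi_w(q_z)\geq\omega_k\phi_z(q_z)=0$. As $\phi_w$ is negative near $\bQ$, it has a root in $[q_z,\bQ)$. So $q_w\geq q_z$ and Lemma 1 applies. The last claim holds because the root in (\ref{AE}) is unique.\qed

\noindent Finally, extreme pessimism is always safe. By (\ref{between}), every equilibrium quantity is at least the quantity under the $\gamma$-belief, which solves $q=y_m(q)$. So by Lemma 1, $\C_f$ is contained in the $\gamma$-core in every $0$-market. Corollary 2 of Lekeas \& Stamatopoulos (2014) thus survives, although the dominance result from which it was derived does not.

\section{Conclusions}
On the scale of power concavity, concave inverse demand is the exact limit of the principle that first-order pessimism stabilizes a Cournot cartel of identical firms. Below that limit, the worst-case gain of a coalition from pessimism is unbounded. It grows like $\log n/\log\log n$ for each fixed $b\in(0,1)$ and linearly for $b=0$. We found the leading constant in both cases, for worths and for the core.

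Some questions remain. Our extremal demand functions change with $n$, and we have not determined how fast the gain can grow for one fixed demand function. The transition between the two rates, when $b$ tends to $0$ with $n$, is also open. So is the size of the effect when mixed equilibria are admitted.

\section*{Appendix}

\head{Lemma A1} \emph{For every kinked $b$-market there are $b$-markets with $c=0$ and prices $P_\eps$, infinitely differentiable on $[0,\bQ)$, with the following properties as $\eps\to0$. The monopoly profit tends to $1$. For each regular belief $f$, there is exactly one equilibrium once $\eps$ is small enough, and its worth tends to $q_fM_f$.}

\pf Let $\chi$ be infinitely differentiable, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$. For small $\eps>0$ define
$$h_\eps(Q)=\ell(Q)-\sum_id_i\,\chi\Big(\frac{Q-\theta_i}{\eps}\Big),\qquad P_\eps(Q)=\exp\Big(-\int_1^Q\frac{du}{h_\eps(u)}\Big)$$
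on $[0,\bQ)$, with $P_\eps=0$ beyond. Then $h_\eps'\leq-b$ and $h_\eps\geq h$. Also $h_\eps=h$ outside the windows $(\theta_i,\theta_i+\eps)$. So $P_\eps$ defines a $b$-market and $P_\eps\to P$ uniformly. This proves the claim on the monopoly profit.

We mark the objects of the new market by $\eps$. The increasing functions $Q-jh(Q)$ and $Q-jh_\eps(Q)$ agree outside the windows, so $|Q_j^\eps(q)-Q_j(q)|\leq\eps$. Hence $y_j^\eps\to y_j$ and $\phi_f^\eps\to\phi_f$ uniformly on compact subsets of $[0,\bQ)$.

\step{There is a unique root.} The function $\phi_f^\eps$ is positive at $0$. It is negative for $q>1/2+\eps$, since there $y_1^\eps(q)\leq y_1^\eps(1/2)\leq1/2+\eps$. So it has a root, and by (C1) all its roots tend to $q_f$.

Let $j$ be in the support of $f$, pinned at $\theta_i$. For $q$ in a fixed neighborhood $W$ of $q_f$ and small $\eps$, the number $h_\eps(Q_j^\eps(q))=y_j^\eps(q)$ stays in a fixed compact subset of $(h(\theta_i+),h(\theta_i-))$. Now $h_\eps(\theta_i+\eps u)\to h(\theta_i-)-d_i\chi(u)$ uniformly in $u\in[0,1]$. Hence there is $\kappa>0$, independent of $\eps$, $j$ and $q\in W$, such that
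$$\theta_i+2\kappa\eps\leq Q_j^\eps(q)\leq\theta_i+(1-2\kappa)\eps.$$
On $[\kappa,1-\kappa]$ the derivative $\chi'$ is bounded away from $0$. So by (\ref{second}) there is $c_1>0$ such that, for small $\eps$,
\begin{equation}\label{curv}
P_\eps''(Q)\leq-c_1/\eps\qquad\text{whenever }|Q-Q_j^\eps(q)|\leq\kappa\eps.
\end{equation}
It follows that on $W$
$$(\phi_f^\eps)'(q)=\sum_jf(j)\Big(P_\eps'+(P_\eps'+qP_\eps'')\frac{dQ_j^\eps}{dq}\Big)<0,$$
where the derivatives of $P_\eps$ are evaluated at $Q_j^\eps(q)$. So for small $\eps$ there is exactly one root $q_\eps$, and $q_\eps\to q_f$.

\step{The root is optimal in a fixed neighborhood.} Let $U_\eps$ be the function (\ref{U}) in the new market, with $q=q_\eps$. Then $U_\eps'(q_\eps)=0$ and $U_\eps''(x)=\sum_jf(j)(2P_\eps'+xP_\eps'')$. By (\ref{second}), $P_\eps''\leq P_\eps/h^2$, which is bounded on compact subsets of $[0,\bQ)$ uniformly in $\eps$. Together with (\ref{curv}), this gives positive constants $c_2,c_3,\delta_0$, independent of $\eps$, such that
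$$U_\eps''(x)\leq-c_2/\eps\ \text{ if }|x-q_\eps|\leq\kappa\eps,\qquad U_\eps''(x)\leq c_3\ \text{ if }|x-q_\eps|\leq\delta_0.$$
Let $\delta_1=\min\{\delta_0,c_2\kappa/(2c_3)\}$. Integrating these bounds shows that $U_\eps'(x)$ has the sign of $q_\eps-x$ for $|x-q_\eps|\leq\delta_1$. So $q_\eps$ maximizes $U_\eps$ on that interval.

\step{The root is globally optimal.} Let $U$ be the function (\ref{U}) in the kinked market, with $q=q_f$. Every $Q_j$ is at least $1$, and $h\leq q_f$ to the right of $1$ by (C3). So for $\delta>0$,
$$U(q_f+\delta)\leq(q_f+\delta)e^{-\delta/q_f}M_f<q_fM_f.$$
For $0<\delta\leq q_f$, (C3) gives
$$U(q_f-\delta)\leq(q_f-\delta)(1+\delta/q_f)M_f<q_fM_f.$$
Thus $q_f$ is the only maximizer of the continuous function $U$. Both $U$ and $U_\eps$ vanish beyond $\bQ$, and $U_\eps\to U$ uniformly. Hence for small $\eps$ we have $U_\eps(x)<U_\eps(q_\eps)$ whenever $|x-q_\eps|\geq\delta_1$. So $q_\eps$ is an equilibrium. It is the only one, because every equilibrium is a root. Its worth $U_\eps(q_\eps)$ tends to $q_fM_f$.\qed

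\section*{References}
\begin{enumerate}[1.]

\item Amir R. (1996) Cournot oligopoly and the theory of supermodular games, Games and Economic Behavior, 15, 132-148.

\item Anderson S.P. and M. Engers (1992) Stackelberg versus Cournot oligopoly equilibrium, International Journal of Industrial Organization, 10, 127-135.

\item Anderson S.P. and R. Renault (2003) Efficiency and surplus bounds in Cournot competition, Journal of Economic Theory, 113, 253-264.

\item Athey S. (2002) Monotone comparative statics under uncertainty, Quarterly Journal of Economics, 117, 187-223.

\item Bulow J., J. Geanakoplos and P. Klemperer (1985) Multimarket oligopoly: strategic substitutes and complements, Journal of Political Economy, 93, 488-511.

\item Chander P. and H. Tulkens (1997) The core of an economy with multilateral environmental externalities, International Journal of Game Theory, 26, 379-401.

\item Eeckhoudt L. and C. Gollier (1995) Demand for risky assets and the monotone probability ratio order, Journal of Risk and Uncertainty, 11, 113-122.

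\item Ewerhart C. (2014) Cournot games with biconcave demand, Games and Economic Behavior, 85, 37-47.

\item Harks T. and P. von Falkenhausen (2013) Robust quantitative comparative statics for a multimarket paradox, arXiv:1307.5617.

\item Hart S. and M. Kurz (1983) Endogenous formation of coalitions, Econometrica, 51, 1047-1064.

\item Lagerl\"of J. (2007) Insisting on a non-negative price: oligopoly, uncertainty, welfare, and multiple equilibria, International Journal of Industrial Organization, 25, 861-875.

\item Lekeas P.V. and G. Stamatopoulos (2014) Cooperative oligopoly games with boundedly rational firms, Annals of Operations Research, 223, 255-272; arXiv:1202.3885.

\item Lekeas P.V. and G. Stamatopoulos (2026) Partition function form games with probabilistic beliefs, arXiv:2605.01521.

\item Stamatopoulos G. (2018) Cooperative games with externalities and probabilistic coalitional beliefs, MPRA Paper 92862.

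\end{enumerate}

\end{document}
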